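\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vor}{\mathcal{V}}
\newcommand{\Ball}{\textnormal{Ball}}
\newcommand{\vol}{\textnormal{vol}}
\newcommand{\KL}{\textnormal{KL}}
\newcommand{\Esp}{E_{\textnormal{sp}}}
\newcommand{\Esb}{E_{\textnormal{SB}}}
\newcommand{\ssb}{\sigma_{\textnormal{SB}}}

\begin{document}

\title{Non-Random Coding Error Exponents for Lattices Beyond the Sphere Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two upper bounds on the error probability of a specific lattice over the AWGN channel are derived from its distance spectrum alone.
The first is a bound of Shulman--Feder type in which the dimension is replaced by a quantity read from the theta series.
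It contains the exponent of Domb and Feder as a special case, and gives the exact worst-case exponent near the noise threshold for lattice sequences whose spectra are bounded by a power law.
The second uses the volume of the Voronoi cell.
For sequences with minimum distance of order $\sqrt n$ and a limiting spectrum, its exponent is at least that of the Herzberg--Poltyrev sphere bound, and it strictly raises the noise threshold of the sphere bound whenever that threshold is not the true one.
The spectra for which this happens are characterized.
\end{abstract}

\section{Introduction}
In Poltyrev's setting \cite{Pol}, a lattice $\Lambda\subset\R^n$ is used without a power constraint over an Additive White Gaussian Noise (AWGN) channel of variance $\sigma^2$, and the role of the rate is played by the Normalized Log Density (NLD) $\delta=-\frac1n\log\det\Lambda$.
Under Maximum Likelihood (ML) decoding, suitable lattices achieve the error exponent
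\begin{equation}
E_P(\mu)=\begin{cases}
0, & \mu\le1,\\
\Esp(\mu), & 1\le\mu\le2,\\
\frac12\log\frac{e\mu}{4}, & 2\le\mu\le4,\\
\mu/8, & \mu\ge4,
\end{cases}
\qquad \Esp(\mu)\triangleq\frac{\mu-1-\log\mu}{2},
\end{equation}
at $\mu=e^{-2\delta}/(2\pi e\sigma^2)$ \cite{Pol,IZF}.
The random-coding exponent $E_r\le E_P$ is obtained by continuing the third branch past $\mu=4$.
These results come from ensemble averages and do not apply to a given lattice.

Domb and Feder \cite{DF} gave a version for specific lattices, modeled on the Shulman--Feder bound for linear codes \cite{SF}.
Let $N(x)$ count the nonzero lattice vectors of norm at most $x$, and let $V_n$ be the volume of the unit ball.
Their parameter $\alpha$ compares the spectrum with the ensemble average.
With $r=(\alpha e^{n\delta}V_n)^{-1/n}$ it guarantees
\begin{equation}\label{eq:df-hyp}
N(x)\le (x/r)^n,\qquad 0<x\le 2r,
\end{equation}
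and their main theorem reads\footnote{The low-density branch of $E_r$ is printed in \cite{DF} with the constant $\log\frac e4$. We use $\frac12\log\frac e4$, as continuity at $\mu=2$ requires.}
\begin{equation}\label{eq:df}
P_e(\Lambda)\le \exp\left(-nE_r\left(\frac{r^2}{n\sigma^2}\right)+o(n)\right).
\end{equation}
Thus $\delta$ is replaced by $\delta+\nu$, where $\nu=\frac1n\log\alpha$ bounds the gap to capacity.

The bound \eqref{eq:df} is a relaxation of the sphere bound of Herzberg and Poltyrev \cite{HP}, which to our knowledge has the best exponent among the existing spectrum bounds for specific lattices.
Bounds of this family are surveyed in \cite{SS}.
For binary codes, Twitto and Sason \cite{TS} showed that two refinements of the related tangential sphere bound leave its exponent unchanged.
Chung, Dadush, Liu and Peikert \cite{CDLP} related the Gaussian measure of the Voronoi cell to the theta series up to a constant factor in $\sigma$.
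Ordentlich \cite{Ord} recently obtained a new finite-dimensional bound for random lattices from estimates of the volume of the cell inside a ball.
The sphere bound uses only the distances of the half-spaces that define the cell.
We improve its exponent by using also that $\Lambda$ is a group and that the cell tiles space.

Our main result, Theorem \ref{thm:main}, is an exponent for lattice sequences that have minimum distance of order $\sqrt n$ and a limiting spectrum.
It is never smaller than the exponent of the sphere bound, and it goes further in two ways.
\begin{itemize}
\item The dimension $n$ in \eqref{eq:df-hyp} and \eqref{eq:df} may be replaced by $an$, $0<a\le1$, if the limiting spectrum grows no faster than the $an$-th power of the radius.
For spectra bounded by a power law, the resulting exponent is the best possible for $1<\mu\le2$ and for $\mu\ge4$, whereas the sphere bound misses the threshold by up to $1.68$\,dB.
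\item Either the noise threshold of the sphere bound meets an elementary packing limit, and is then exact, or the new exponent has a strictly larger threshold.
In particular, if the NLD converges and the covering radius is $O(\sqrt n)$, a positive limit of $\nu$ always overestimates the gap to capacity.
\end{itemize}
Both improvements come from bounds that hold for every lattice in every dimension.
We do not claim that the new exponent is exact for every spectrum.

Sections \ref{sec:norm} and \ref{sec:cell} develop the two tools.
Section \ref{sec:general} gives a general ML bound, Section \ref{sec:appl} derives the two finite-dimensional bounds, and Section \ref{sec:exp} treats lattice sequences.
The longer proofs are in the appendix.

\section{A Lattice-Adapted Squared Norm}\label{sec:norm}
Throughout, $\Lambda$ has full rank in $\R^n$, minimum distance $\lambda_1$ and closed Voronoi cell $\Vor$.
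The noise is $Z\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and $P_e(\Lambda)=\Pr(Z\notin\Vor)$.
An error requires $Z$ to lie in one of the half-spaces
\[
H_\lambda=\{z:\ip{z}{\lambda}\ge\norm{\lambda}^2/2\},\qquad \lambda\in\Lambda\setminus\{0\}.
\]
We write $\Ball(r)$ for the closed ball of radius $r$ about the origin, and $y_+=\max\{y,0\}$.

Define the theta series and the \emph{spectral dimension} of $\Lambda$ by
\begin{equation}
\Theta(t)=\sum_{\lambda\in\Lambda}e^{-t\norm{\lambda}^2/2},\qquad D(t)=-2t\,\frac{\Theta'(t)}{\Theta(t)},\qquad t>0.
\end{equation}
Both are determined by $N$.
Since $\log\Theta$ is convex, $D(t)/t$ is non-increasing.
By Poisson summation, $D(t)\to n$ as $t\to0$.

For a lattice $L$ and $\tau>0$, let $X$ take the value $v\in L$ with probability proportional to $e^{-\tau\norm{v}^2/2}$, and put
\[
f_L(z)=\frac{\sum_{v\in L}e^{-\tau\norm{z-v}^2/2}}{\sum_{v\in L}e^{-\tau\norm{v}^2/2}}=e^{-\tau\norm{z}^2/2}\,\E e^{\tau\ip{z}{X}},\qquad A_L=\tau\,\E XX^T.
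\]
This is the periodic Gaussian function of \cite{Ban,AR}.
Poisson summation gives $f_L\le1$.
We also use the main inequality of Regev and Stephens-Davidowitz \cite{RS}:
\begin{equation}\label{eq:rs}
f_L(y)^2f_L(z)^2\le f_L(z+y)f_L(z-y),\qquad y,z\in\R^n.
\end{equation}

Fix $0<c<1$ and a positive integer $j$, and set
\begin{equation}\label{eq:psi}
L=\frac{1}{2j}\Lambda,\qquad \tau=\frac{c}{\sigma^2},\qquad t=\frac{c}{4j^2\sigma^2},\qquad
\psi(z)=\norm{z}^2+\frac2\tau\log f_L(z).
\end{equation}
Then $\operatorname{tr}A_L=D(t)$.
The next lemma shows that $\psi$ can serve as the squared norm of a space of dimension $D(t)$.

\begin{lem}\label{lem:psi}
With the notation of \eqref{eq:psi}:
\begin{enumerate}
\item[(a)] $z^TA_Lz\le\psi(z)\le\norm{z}^2$ for all $z$. In particular, $D(t)\le n$.
\item[(b)] $\E\, e^{c\psi(Z)/(2\sigma^2)}=\Theta((1-c)t)/\Theta(t)$.
\item[(c)] For nonzero $\lambda\in\Lambda$ we have $\psi\ge\norm{\lambda}^2/4$ on $H_\lambda$, and for $b\ge0$,
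\[
\E\left[\mathbf 1_{H_\lambda}(Z)\,e^{-b\psi(Z)/(2\sigma^2)}\right]\le(1+b)^{-D(t)/2}\,e^{-(1+b)\norm{\lambda}^2/(8\sigma^2)}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) restates known facts \cite{Ban,RS}.
The upper bound is $f_L\le1$.
Taking $y=z$ in \eqref{eq:rs} gives $\psi(2z)\ge4\psi(z)$, so $\psi(z)\ge4^i\psi(2^{-i}z)$ for all $i\ge1$.
The right side tends to $z^TA_Lz$, because $\psi(z)=\frac2\tau\log\E e^{\tau\ip{z}{X}}$.

For (b), take $X$ independent of $Z$. Then
\[
\E e^{\tau\psi(Z)/2}=\E e^{\tau\ip{Z}{X}}=\E e^{c\tau\norm{X}^2/2}=\Theta((1-c)t)/\Theta(t).
\]

For (c), write $z\in H_\lambda$ as $z=y+\lambda/2$ with $\ip{y}{\lambda}\ge0$.
Since $\lambda/2\in L$ and $f_L$ is $L$-periodic,
\[
\psi(z)-\psi(y)=\norm{z}^2-\norm{y}^2\ge\norm{\lambda}^2/4.
\]
As $\psi(y)\ge0$, the first claim follows.
Changing variables from $z$ to $y$ bounds the expectation by $e^{-(1+b)\norm{\lambda}^2/(8\sigma^2)}\,\E e^{-b\psi(Z)/(2\sigma^2)}$.
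By (a), the last expectation is at most $\det(\mathrm{Id}+bA_L)^{-1/2}$.
Each eigenvalue $\eta$ of $A_L$ lies in $[0,1]$ and therefore satisfies $1+b\eta\ge(1+b)^\eta$, which proves (c).
\end{proof}

For sequences we will need that $D$ is almost monotone.
This follows from the sublattice monotonicity of \cite{RS}, whose short proof we include.

\begin{lem}\label{lem:mono}
If $0<u\le t$, then $D(u)\ge(1-\sqrt{u/t})^2D(t)$.
\end{lem}
\begin{proof}
Let $i=\lfloor\sqrt{t/u}\rfloor$, $M=i\Lambda$ and $\tau=t/i^2\ge u$.
By \eqref{eq:rs}, $f_M(z+y)+f_M(z-y)\ge2f_M(z)f_M(y)$.
Summing over $y\in\Lambda/M$ gives $f_\Lambda\ge f_M$.
Comparing second-order terms at the origin gives $\operatorname{tr}A_\Lambda\ge\operatorname{tr}A_M$, that is, $D(\tau)\ge D(t)$.
Hence $D(u)\ge(u/\tau)D(\tau)\ge(ui^2/t)D(t)$.
\end{proof}

\section{Constraints from the Voronoi Cell}\label{sec:cell}
The second tool starts from a lower bound on the volume of $\Vor$ inside a ball.
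It is a standard ball-overlap estimate; compare \cite{CDLP,Ord}.

\begin{lem}\label{lem:vol}
For $s>0$ let $S(s)=\sum_{\lambda\in\Lambda}\bigl(1-\frac{\norm{\lambda}^2}{4ns^2}\bigr)_+^{n/2}$. Then
\[
\vol\bigl(\Vor\cap\Ball(s\sqrt n)\bigr)\ge V_n(s\sqrt n)^n/S(s).
\]
\end{lem}
\begin{proof}
Let $Q=\Ball(s\sqrt n)$, and for $y\in\Vor$ let $M(y)=|(y+\Lambda)\cap Q|$.
Then $M$ vanishes outside $Q$, $\int_\Vor M=\vol(Q)$, and $\int_\Vor M^2=\sum_\lambda\vol(Q\cap(Q+\lambda))$.
Each intersection lies in the ball about $\lambda/2$ of squared radius $(ns^2-\norm{\lambda}^2/4)_+$, so $\int_\Vor M^2\le S(s)\vol(Q)$.
Now apply the Cauchy--Schwarz inequality.
\end{proof}

For a random vector $X$ in $\R^n$ with finite second moment and finite differential entropy $h(X)$, define $w(X)>0$ and $k(X)\ge0$ by
\[
w(X)^2=\frac{e^{2h(X)/n}}{2\pi e},\qquad k(X)^2+w(X)^2=\frac1n\E\norm{X}^2.
\]
The divergence of $X$ from the noise is then
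\begin{equation}\label{eq:I}
\KL(X\,\|\,Z)=nI_\sigma(k(X),w(X)),\qquad I_\sigma(k,w)\triangleq\frac{k^2}{2\sigma^2}+\Esp\left(\frac{w^2}{\sigma^2}\right).
\end{equation}
The next lemma is proved by driving two F\"ollmer processes \cite{Fol} with one Brownian motion.
This device is taken from the stochastic proofs of the Pr\'ekopa--Leindler, reverse Brascamp--Lieb and Ehrhard inequalities \cite{Bor,Leh,vH}.

\begin{lem}\label{lem:couple}
Let $X$ and $Y$ have bounded densities and finite exponential moments of all orders.
Write $(k,w)$ and $(k',w')$ for their parameters, and let $\theta\ge0$ with $\theta w'\ne w$.
Then $X$ and $Y$ can be coupled so that $U=X-\theta Y$ has finite entropy and
\[
k(U)\le k+\theta k',\qquad \frac1n\E\norm{U}^2\le(k+\theta k')^2+(w-\theta w')^2.
\]
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{app:couple}.
\end{proof}

Set $W_n(s)=s\,S(s)^{-1/n}\,V_n^{1/n}\sqrt{n/(2\pi e)}$, and note that $V_n^{1/n}\sqrt{n/(2\pi e)}\to1$.
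Subtracting a point of the cell from a noise vector that causes an error gives the following constraint.

\begin{lem}\label{lem:shell}
Let $T$ be a finite nonempty set of lattice vectors of norm at least $x\sqrt n>0$, and let $q^2=1-|T|^{-2/n}$.
Let $(k,w)$ be the parameters of $Z$ conditioned on $\bigcup_{\lambda\in T}H_\lambda$.
Then for all $\theta\in[0,1]$, $s>0$ and $0<W\le W_n(s)$,
\begin{equation}\label{eq:shell}
\left(k+\theta\sqrt{s^2-W^2}\right)^2+q^2(w-\theta W)^2\ge(1-\theta)^2\frac{x^2}{4}.
\end{equation}
\end{lem}
\begin{proof}
Let $X$ be the conditioned noise.
By Lemma \ref{lem:vol}, a uniform point of $\Vor\cap\Ball(s\sqrt n)$ has $w$-parameter at least $W_n(s)$.
Shrinking it toward the origin gives $Y\in\Vor$ with $w(Y)=W$ and $k(Y)\le\sqrt{s^2-W^2}$.
By continuity we may assume $\theta W\ne w$.
Let $U=X-\theta Y$ be as in Lemma \ref{lem:couple}.

Let $\lambda$ be the first element of $T$, in a fixed order, with $X\in H_\lambda$, and put $u=\lambda/\norm{\lambda}$.
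Since $\ip{X}{u}\ge\norm{\lambda}/2\ge\ip{Y}{u}$, we have $\ip{U}{u}\ge\ell\triangleq(1-\theta)x\sqrt n/2$.
Hence $\E\norm{U-\ell u}^2\le\E\norm{U}^2-\ell^2$, and
\[
h(U)\le\log|T|+h(U-\ell u\mid u)\le\log|T|+\frac n2\log\frac{2\pi e(\E\norm{U}^2-\ell^2)}{n}.
\]
Rearranging,
\[
\frac{\ell^2}{n}\le\frac1n\E\norm{U}^2-(1-q^2)w(U)^2=\frac{q^2}{n}\E\norm{U}^2+(1-q^2)k(U)^2.
\]
Inserting the two bounds of Lemma \ref{lem:couple} gives \eqref{eq:shell}.
\end{proof}

\section{A General ML Decoding Upper Bound}\label{sec:general}
Gallager's method \cite{Gal} applies the union bound inside a chosen region and counts all noise outside it as an error.
The region in \cite{HP,DF} is a ball.
We use sublevel sets of $\psi$ instead.
Their shape depends on the lattice, but the resulting bound depends only on the spectrum, and $n$ does not appear in it.

\begin{thm}[General ML Upper Bound]\label{thm:general}
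Let $r>0$, $0<c<1$ and $b,g\ge0$.
Let $j$ be a positive integer and $t=c/(4j^2\sigma^2)$.
Every lattice satisfies
\begin{align}\label{eq:general}
P_e(\Lambda)\le{}&\frac{\Theta((1-c)t)}{\Theta(t)}\,(1-c)^{-g/2}\,e^{-cr^2/(2\sigma^2)}\nonumber\\
&+(1+b)^{-(D(t)+g)/2}\,e^{br^2/(2\sigma^2)}\sum_{0<\norm{\lambda}\le2r}e^{-(1+b)\norm{\lambda}^2/(8\sigma^2)}.
\end{align}
\end{thm}
\begin{proof}
Let $\zeta\ge0$ be independent of $Z$ with $\E e^{u\zeta}=(1-u)^{-g/2}$ for $u<1$.
Thus $\zeta$ is a Gamma variable, or zero if $g=0$.
With $\xi=\psi(Z)+2\sigma^2\zeta$,
\[
P_e(\Lambda)\le\Pr(\xi>r^2)+\sum_{\lambda\ne0}\Pr(Z\in H_\lambda,\ \xi\le r^2).
\]
In the first term use $\mathbf 1\{\xi>r^2\}\le e^{c(\xi-r^2)/(2\sigma^2)}$ and Lemma \ref{lem:psi}(b).
By Lemma \ref{lem:psi}(c), the summands with $\norm{\lambda}>2r$ vanish.
In the others use $\mathbf 1\{\xi\le r^2\}\le e^{b(r^2-\xi)/(2\sigma^2)}$ and Lemma \ref{lem:psi}(c) again.
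\end{proof}

\section{Applications to Specific Lattices}\label{sec:appl}

\subsection{The Spectral Dimension Bound}
Our first application allows any power $m$ in place of $n$ in \eqref{eq:df-hyp}.

\begin{thm}[Spectral Dimension Bound]\label{thm:sd}
Let $m,r>0$ be real numbers such that $N(x)\le(x/r)^m$ for $0<x\le2r$, and suppose $\mu=r^2/(m\sigma^2)>1$.
For a positive integer $j$ put
\[
t=\frac{1-1/\mu}{4j^2\sigma^2},\qquad \bar D=\frac{1}{\log\mu}\int_{t/\mu}^tD(u)\frac{du}{u},\qquad \Delta=\bigl(\bar D-\min\{m,D(t)\}\bigr)_+.
\]
Then
\begin{equation}
P_e(\Lambda)\le\left(\mu^{\Delta/2}+m+1\right)e^{-mE_P(\mu)}.
\end{equation}
\end{thm}
\begin{proof}
In \eqref{eq:general} take $c=1-1/\mu$, $b=(2/\mu-1)_+$ and $g=(m-D(t))_+$.
We have $\Theta(t/\mu)/\Theta(t)=\mu^{\bar D/2}$ and $\bar D+g\le m+\Delta$.
The first term is therefore at most $\mu^{\Delta/2}e^{-m\Esp(\mu)}$, and $\Esp\ge E_P$.

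Let $\phi(x)=e^{-(1+b)x^2/(8\sigma^2)}$.
The hypothesis forces $N(x)=0$ for $x<r$, so integration by parts gives
\[
\sum_{0<\norm{\lambda}\le2r}\phi(\norm{\lambda})\le\phi(r)+m\int_r^{2r}\phi(x)\left(\frac xr\right)^m\frac{dx}{x}\le(m+1)\max_{x\ge r}\left(\frac xr\right)^m\phi(x).
\]
Since $D(t)+g\ge m$, the second term of \eqref{eq:general} is at most $(m+1)e^{-mF}$, where
\[
F=\frac12\log(1+b)-\frac{b\mu}{2}+\min_{y\ge1}\left(\frac{(1+b)\mu y}{8}-\frac12\log y\right).
\]
The minimum is at $y=2$ for $\mu\le2$, at $y=4/\mu$ for $2\le\mu\le4$, and at $y=1$ for $\mu\ge4$.
In each case $F=E_P(\mu)$.
\end{proof}

For $m=n$ we have $\Delta\to0$ as $j\to\infty$.
Hence \eqref{eq:df-hyp} implies $P_e(\Lambda)\le(n+2)e^{-nE_P(r^2/(n\sigma^2))}$, which contains \eqref{eq:df}.
A smaller $m$ can be used at little cost whenever $D$ is nearly constant, and at most $m$, on one of the intervals $[t/\mu,t]$.

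\subsection{The Voronoi Volume Bound}
Our second application needs no such interval.

\begin{thm}[Voronoi Volume Bound]\label{thm:vv}
Let $r>0$, and partition the nonzero lattice vectors of norm at most $2r$ into nonempty sets $T_1,\dots,T_J$.
Let $E_i$ be the infimum of $I_\sigma(k,w)$ over the pairs $k\ge0$, $w>0$ that satisfy all the inequalities \eqref{eq:shell} for $T=T_i$, with $x\sqrt n$ the smallest norm in $T_i$.
Then
\begin{equation}
P_e(\Lambda)\le\sum_{i=1}^Je^{-nE_i}+\Pr(\norm{Z}>r).
\end{equation}
\end{thm}
\begin{proof}
Conditioning $Z$ on an event of probability $p$ gives a vector whose divergence from $Z$ is $-\log p$.
By \eqref{eq:I} and Lemma \ref{lem:shell}, $\Pr(Z\in\bigcup_{\lambda\in T_i}H_\lambda)\le e^{-nE_i}$.
The remaining half-spaces miss $\Ball(r)$.
\end{proof}

\section{Error Exponents for the AWGN Channel}\label{sec:exp}
Let $\Lambda[n]\subset\R^n$ be a lattice sequence, where $n$ runs through an infinite set.
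Its exponent and its noise threshold are
\[
E(\sigma)=\liminf_n-\frac1n\log P_e(\Lambda[n]),\qquad \sigma^*=\sup\{\sigma:P_e(\Lambda[n])\to0\}.
\]
Call the sequence \emph{regular} if $\lambda_1/\sqrt n\to d\in(0,\infty)$ and there is a non-decreasing, right-continuous $R:[d,\infty)\to[0,\infty)$ such that $\frac1n\log N(x\sqrt n)\to R(x)$ at every continuity point $x>d$.
In that case
\begin{equation}\label{eq:usc}
\limsup_n\frac1n\log N(x_n\sqrt n)\le R(x)\qquad\text{whenever }x_n\to x\ge d.
\end{equation}
Regularity is a mild condition.
By the packing bound $N(x)\le(1+2x/\lambda_1)^n$ and Helly's selection theorem, any sequence with $\lambda_1$ of order $\sqrt n$ has a regular subsequence.
If $\lambda_1=o(\sqrt n)$, a single half-space already forces $E(\sigma)=0$.

We define three exponents from $d$ and $R$.

\emph{The sphere bound exponent.}
Given $\norm{Z}=\rho\sqrt n$, a vector of norm $x\sqrt n<2\rho\sqrt n$ causes an error with probability $(1-x^2/(4\rho^2))^{n/2}e^{o(n)}$.
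The sphere bound with its optimal radius sums these probabilities, truncates the sum at $1$, and averages over $\rho$.
Its exponent is therefore
\[
\Esb(\sigma)=\inf_{x\ge d,\ \rho>x/2}\left\{\Esp\left(\frac{\rho^2}{\sigma^2}\right)+\left(-R(x)-\frac12\log\left(1-\frac{x^2}{4\rho^2}\right)\right)_+\right\}.
\]
Put $q(x)=\sqrt{1-e^{-2R(x)}}$.
For $\rho^2=k^2+w^2$ we have $I_\sigma(k,w)=\Esp(\rho^2/\sigma^2)+\log(\rho/w)$, and so
\begin{equation}\label{eq:F0}
\Esb(\sigma)=\inf_{\mathcal F_0}I_\sigma,\qquad \mathcal F_0=\left\{(k,w):k^2+q(x)^2w^2\ge\frac{x^2}{4}\text{ for some }x\ge d\right\}.
\end{equation}
Here and below, $(k,w)$ ranges over $[0,\infty)\times(0,\infty)$.

\emph{The Voronoi volume exponent.}
For $s>0$ let $W(s)=se^{-G(s)}$, where
\[
G(s)=\max\left\{0,\ \sup_{d\le x<2s}\left[R(x)+\frac12\log\left(1-\frac{x^2}{4s^2}\right)\right]\right\}.
\]
Let $\mathcal F$ be the set of $(k,w)$ for which some $x\ge d$ satisfies
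\begin{equation}\label{eq:F}
\left(k+\theta\sqrt{s^2-W(s)^2}\right)^2+q(x)^2\bigl(w-\theta W(s)\bigr)^2\ge(1-\theta)^2\frac{x^2}{4}
\end{equation}
for all $\theta\in[0,1]$ and $s>0$.
Define $E_V(\sigma)=\inf_{\mathcal F}I_\sigma$.
The sphere bound corresponds to keeping only $\theta=0$.

\emph{The spectral dimension exponent.}
Let $a_0=\limsup_{x\to\infty}R(x)/\log x$, which lies in $[0,1]$ by the packing bound.
For $a>0$ let $r_a\in[d/2,d]$ be the largest $r$ such that $R(x)\le a\log(x/r)$ for $d\le x<2r$.
Define
\[
E_D(\sigma)=\sup_{a_0\le a\le1,\ a>0}\ aE_P\left(\frac{r_a^2}{a\sigma^2}\right).
\]
If the radii $r$ in \eqref{eq:df-hyp} are divided by $\sqrt n$, their limit points are at most $r_1$.
The exponent in \eqref{eq:df} is thus at most $E_r(r_1^2/\sigma^2)$.

\begin{thm}[Improved Non-Random Coding Error Exponent]\label{thm:main}
For every regular lattice sequence and every $\sigma>0$,
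\begin{equation}
E(\sigma)\ge\max\{E_D(\sigma),E_V(\sigma)\}.
\end{equation}
Moreover, $E_V(\sigma)\ge\Esb(\sigma)\ge E_P(r_1^2/\sigma^2)\ge E_r(r_1^2/\sigma^2)$.
\end{thm}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

To see when the gain is strict, define two numbers in $(0,\infty]$:
\[
\ssb=\inf_{x\ge d}\frac{x}{2q(x)},\qquad \sigma_\infty=\liminf_{x\to\infty}xe^{-R(x)}.
\]
The first is the threshold of the sphere bound, and the second is a packing limit.

\begin{thm}[Tightness of the Sphere Bound]\label{thm:dich}
For a regular sequence, $\Esb(\sigma)>0$ if and only if $\sigma<\ssb$, and $\ssb\le\sigma^*\le\sigma_\infty$.
Suppose that $\ssb<\infty$, and let $\mathcal J=\{\sigma>0:\ssb^2-d^2/4\le\sigma^2\le\ssb^2\}$.
\begin{enumerate}
\item[(a)] If $\ssb=\sigma_\infty$, then $E(\sigma)=\Esb(\sigma)=\Esp(\ssb^2/\sigma^2)$ on $\mathcal J$.
\item[(b)] If $\ssb<\sigma_\infty$, then $E_V(\sigma)>\Esb(\sigma)$ on $\mathcal J$, and there is $\sigma_V>\ssb$ such that $E_V(\sigma)>0$ for all $\sigma<\sigma_V$.
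\end{enumerate}
In particular, $\sigma^*=\ssb$ if and only if $\ssb=\sigma_\infty$.
\end{thm}
\begin{proof}
The proof is given in Appendix \ref{app:dich}.
\end{proof}

\begin{cor}[Gap to Capacity]\label{cor:gap}
Consider a regular sequence with covering radius $O(\sqrt n)$ and NLD tending to $\delta\in\R$, and let $\sigma_P=e^{-\delta}/\sqrt{2\pi e}$ be its Poltyrev limit.
Then either $\ssb=\sigma_P$ or $\sigma^*>\ssb$.
If the Domb--Feder parameter $\frac1n\log\alpha$ tends to $\nu>0$, then
\[
E(\sigma_Pe^{-\nu})>0\qquad\text{and}\qquad \log(\sigma_P/\sigma^*)<\nu.
\]
\end{cor}
\begin{proof}
If $\kappa$ is the covering radius, then $e^{n\delta}V_n(x-\kappa)^n\le N(x)+1\le e^{n\delta}V_n(x+\kappa)^n$ for $x\ge\kappa$, where $\delta$ is the NLD of $\Lambda[n]$.
Hence $\sigma_\infty=\sigma_P$.
The radius in \eqref{eq:df-hyp} satisfies $r/\sqrt n\to\sigma_Pe^{-\nu}$, so $\sigma_Pe^{-\nu}\le r_1\le\ssb$ by Theorem \ref{thm:main}.
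In case (a) of Theorem \ref{thm:dich}, $E$ is positive below $\sigma_P$.
In case (b), it is positive below $\sigma_V>\ssb$.
Both $\sigma_P$ and $\sigma_V$ exceed $\sigma_Pe^{-\nu}$.
\end{proof}

Domb and Feder conjectured that their bound is tight near capacity.
For the sequences of Corollary \ref{cor:gap} with $\nu>0$, it is never tight at its own threshold.
The corollary does not decide whether $\nu=0$ is necessary for achieving capacity.

\begin{cor}[Optimality for Power-Law Spectra]\label{cor:opt}
Fix $0<a\le1$ and $r>0$, and let $\mu=r^2/(a\sigma^2)$.
Among regular sequences with $R(x)\le a\log(x/r)$ for all $x\ge d$,
\[
\min\,(\sigma^*)^2=\frac{r^2}{a},\qquad \min E(\sigma)=aE_P(\mu)\quad\text{for }\mu\in(1,2]\cup[4,\infty).
\]
If $d=r$ and $R(x)=a\log(x/r)$, the sphere bound gives only
\begin{equation}\label{eq:loss}
\ssb^2=\frac{(1+a)^{1+1/a}}{4}\cdot\frac{r^2}{a}.
\end{equation}
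\end{cor}
\begin{proof}
Here $a_0\le a$ and $r_a\ge r$, so Theorem \ref{thm:main} gives $E(\sigma)\ge aE_P(\mu)$ for all $\sigma$.
Appendix \ref{app:ex} constructs a sequence that attains both minima.
With $y=x^2/r^2$ we have $x^2/(4q(x)^2)=r^2y/(4(1-y^{-a}))$.
This is minimal at $y^a=1+a$, which gives \eqref{eq:loss}.
\end{proof}

The first factor in \eqref{eq:loss} is less than $1$ for $a<1$.
As $a\to0$ it tends to $e/4$, a loss of $1.68$\,dB.
The corresponding factor for \eqref{eq:df} is at most $a$.

The hypothesis of Corollary \ref{cor:opt} with $a<1$ describes very sparse lattices, so we end with an example whose NLD has a finite limit.
Let $\Lambda[n]=\Gamma_{n/2}\oplus10\,\Gamma_{n/2}$ for even $n$, where $\Gamma_m$ is the lattice of Appendix \ref{app:ex}, whose spectrum is close to the ensemble average.
We show there that Theorem \ref{thm:sd} gives the exact exponent $\frac12\Esp(1/\sigma^2)$ for $\frac12\le\sigma^2\le0.985$.
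It does so from the spectrum alone, without using the decomposition.
Table \ref{tab} compares the thresholds.

\begin{table}[h]
\centering
\caption{Noise thresholds for $\Gamma_{n/2}\oplus10\,\Gamma_{n/2}$}\label{tab}
\begin{tabular}{|l|c|}
\hline
Bound & Threshold in $\sigma^2$\\
\hline\hline
Domb--Feder bound \eqref{eq:df} & at most $0.5$\\
Sphere bound \cite{HP} & at most $27/32\approx0.844$\\
Theorem \ref{thm:sd} & at least $0.985$\\
\hline
Converse (sphere lower bound) & $1$\\
\hline
\end{tabular}
\end{table}

\appendix

\subsection{Proof of Lemma \ref{lem:couple}}\label{app:couple}
Let $B$ be a standard Brownian motion in $\R^n$, and let $\gamma$ be the law of $B_1$.
We use two facts from \cite[Proposition 1, Theorem 4 and Lemma 10]{Leh}.
First, every adapted process $v$ satisfies
\begin{equation}\label{eq:girsanov}
\KL\Bigl(B_1+\int_0^1v_t\,dt\,\Big\|\,\gamma\Bigr)\le\frac12\E\int_0^1\norm{v_t}^2dt.
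\end{equation}
Second, let $\pi=p\gamma$ be a law of finite divergence from $\gamma$, and let $P_t$ be the heat semigroup.
If F\"ollmer's equation $d\xi_t=dB_t+\nabla\log P_{1-t}p(\xi_t)\,dt$, $\xi_0=0$, has pathwise uniqueness, then it has a strong solution, $\xi_1$ has law $\pi$, and its drift attains equality in \eqref{eq:girsanov}.

If $\pi$ has all exponential moments, then
\[
P_{1-t}p(z)=(1-t)^{-n/2}\int\exp\left(\frac{2\ip{z}{y}-t\norm{y}^2-\norm{z}^2}{2(1-t)}\right)\pi(dy)
\]
is positive and smooth on $[0,1)\times\R^n$.
The drift is then locally Lipschitz, so pathwise uniqueness holds on $[0,1)$, and by continuity on $[0,1]$.

Apply this to $X/w$ and $Y/w'$ with the same $B$.
By \eqref{eq:I}, their divergences from $\gamma$ are $nk^2/(2w^2)$ and $nk'^2/(2w'^2)$.
We obtain
\[
X=wB_1+F,\qquad F=\int_0^1v_t\,dt,\qquad \E\int_0^1\norm{v_t}^2dt=nk^2,
\]
and likewise $Y=w'B_1+F'$, with a drift $v'$ of energy $nk'^2$.
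Since $\E\norm{F}^2\le nk^2$ and
\[
n(w^2+k^2)=\E\norm{X}^2=nw^2+2w\,\E\ip{B_1}{F}+\E\norm{F}^2,
\]
we have $\E\ip{B_1}{F}\ge0$.
In the same way $\E\ip{B_1}{F'}\ge0$.
Therefore
\[
\E\ip{X}{Y}\ge nww'+\E\ip{F}{F'}\ge n(ww'-kk').
\]
Expanding $\E\norm{X-\theta Y}^2$ now gives the second claim.

Put $\omega=w-\theta w'\neq0$, so that $U=\omega B_1+\int_0^1(v_t-\theta v'_t)\,dt$.
By \eqref{eq:girsanov} and the triangle inequality in $L^2$, $\KL(U/\omega\,\|\,\gamma)\le n(k+\theta k')^2/(2\omega^2)$.
In particular, $h(U)$ is finite.
By \eqref{eq:I} with $\sigma=|\omega|$, the same divergence is at least $nk(U)^2/(2\omega^2)$.
This gives the first claim.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Step 1: $E\ge E_D$.}
Pass to a subsequence along which $-\frac1n\log P_e\to E(\sigma)$.
The functions $D(t)/(nt)$ are monotone and bounded by $1/t$.
By Helly's theorem we may therefore assume that $D(t)/n\to D_\infty(t)$ for every $t>0$.
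By Lemma \ref{lem:mono}, $D_\infty(t)\to a^*\triangleq\sup D_\infty$ as $t\to0$.

We claim that $a^*\le a_0$.
Since $D(t)\le n$, Markov's inequality shows that vectors of norm at most $\sqrt{2n/t}$ carry at least half of $\Theta(t)$.
Hence, for $t<1$,
\[
\frac12\int_t^1D(u)\frac{du}{u}\le\log\Theta(t)\le\log\left(2+2N(\sqrt{2n/t})\right).
\]
For small $t$, dividing by $n$ and passing to the limit gives $\frac12\int_t^1D_\infty(u)\,du/u\le R(\sqrt{2/t})$.
Divide by $\frac12\log(1/t)$ and let $t\to0$ to obtain the claim.

Now fix $a\ge a_0$ with $a>0$, and $r<r_a$ with $\mu=r^2/(a\sigma^2)>1$.
For large $n$ we have $N(x\sqrt n)\le(x/r)^{an}$ for all $x\le2r$.
Otherwise, \eqref{eq:usc} would give a point $x\in[d,2r]$ with $R(x)\ge a\log(x/r)>a\log(x/r_a)$, contrary to the definition of $r_a$.
Theorem \ref{thm:sd} thus applies with $m=an$ and radius $r\sqrt n$.
For fixed $j$ its parameter $t=t_j$ does not depend on $n$.
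Since $D_\infty\le a^*\le a$, we get $\limsup_n\Delta/n\le a^*-D_\infty(t_j)$, and hence
\[
E(\sigma)\ge aE_P(\mu)-\tfrac12\bigl(a^*-D_\infty(t_j)\bigr)\log\mu.
\]
Let $j\to\infty$ and then $r\to r_a$.

\emph{Step 2: $E\ge E_V$.}
Group the nonzero lattice vectors into classes according to $\lfloor\norm{\lambda}^2\rfloor$.
A ball of radius $O(\sqrt n)$ meets $O(n)$ classes.
Bounding $S(s)-1$ by $O(n)$ times the largest contribution of a class, and using \eqref{eq:usc} along convergent subsequences, gives $\limsup_n\frac1n\log S(s)\le G(s)$.
Hence $\liminf_nW_n(s)\ge W(s)$ for each $s$.

The value $E_V(\sigma)$ is finite, because $(d/2,\sigma)\in\mathcal F$.
Choose $\rho>\max\{\sigma,d\}$ with $\Esp(\rho^2/\sigma^2)>E_V(\sigma)$.
Apply Theorem \ref{thm:vv} with $r=\rho\sqrt n$ and the above classes, restricted to $\Ball(2r)$.
By the Chernoff bound, $\Pr(\norm{Z}>r)\le e^{-nE_V(\sigma)}$.
It remains to show that $\liminf_n\min_iE_i\ge E_V(\sigma)$.

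Suppose not.
Along a subsequence there are then classes with parameters $x_n,q_n$, and pairs $(k_n,w_n)$ satisfying \eqref{eq:shell}, such that $I_\sigma(k_n,w_n)\le E_V(\sigma)-\epsilon$ for some $\epsilon>0$.
The sublevel sets of $I_\sigma$ are compact, so we may assume $(k_n,w_n,x_n)\to(k,w,x)$ with $w>0$ and $x\ge d$.
By \eqref{eq:usc}, $\limsup_nq_n\le q(x)$.
For fixed $\theta$ and $s$, take $W=\min\{W_n(s),W(s)\}$ in \eqref{eq:shell} and pass to the limit.
This gives \eqref{eq:F}.
So $(k,w)\in\mathcal F$ and $I_\sigma(k,w)<E_V(\sigma)$, a contradiction.

\emph{Step 3: the comparisons.}
Taking $\theta=0$ shows that $\mathcal F\subset\mathcal F_0$, so $E_V\ge\Esb$.
Let $r=r_1$ and assume $\mu=r^2/\sigma^2>1$.
Take $(k,w)\in\mathcal F_0$, with $x$ as in \eqref{eq:F0}.
Put $\rho^2=k^2+w^2$ and $v^2=\rho^2-x^2/4$, so that $0<w\le ve^{R(x)}$.

If $\rho\ge r$, then $I_\sigma(k,w)\ge\Esp(\mu)\ge E_P(\mu)$.
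Otherwise $x<2r$, so $0\le R(x)\le\log(x/r)$.
Then $x\ge r$ and $w\le xv/r\le\rho^2/r$.
For $\mu\le2$,
\[
I_\sigma(k,w)\ge\frac{\rho^2}{2\sigma^2}-\frac12-\log\frac{\rho^2}{r\sigma}\ge\Esp(\mu),
\]
because the middle expression decreases for $\rho^2\le2\sigma^2$.
For $\mu\ge2$,
\[
I_\sigma(k,w)\ge\Esp\left(\frac{v^2}{\sigma^2}\right)+\frac{x^2}{8\sigma^2}-\log\frac xr\ge\min_{y\ge1}\left(\frac{\mu y}{8}-\frac12\log y\right)=E_P(\mu).
\]

\subsection{Proof of Theorem \ref{thm:dich}}\label{app:dich}
The function $q$ is upper semicontinuous, and any $x$ that certifies $(k,w)\in\mathcal F_0$ or $(k,w)\in\mathcal F$ satisfies $x\le2\sqrt{k^2+w^2}$.
Hence both sets are closed in $[0,\infty)\times(0,\infty)$, and $I_\sigma$ attains its infimum on each.
The infimum defining $\ssb$ is also attained when it is finite.
Thus $(0,w)\in\mathcal F_0$ if and only if $w\ge\ssb$.
Since $I_\sigma$ vanishes only at $(0,\sigma)$, we have $\Esb(\sigma)>0$ exactly for $\sigma<\ssb$.
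Theorem \ref{thm:main} then gives $\ssb\le\sigma^*$.

\emph{The packing limit.}
Let $\rho>\sigma_\infty$, and choose a continuity point $x>d$ of $R$ with $(x+\rho)e^{-R(x)}<\rho$.
The translates of $\Vor\cap\Ball(\rho\sqrt n)$ by lattice vectors of norm at most $x\sqrt n$ have disjoint interiors and lie in $\Ball((x+\rho)\sqrt n)$.
So $\Vor$ occupies a fraction $o(1)$ of $\Ball(\rho\sqrt n)$.
Being convex and containing the origin, it occupies no greater fraction of any centered sphere of radius at least $\rho\sqrt n$.
Therefore $P_e\ge(1-o(1))\Pr(\norm{Z}\ge\rho\sqrt n)$.
Letting $\rho$ decrease to $\sigma_\infty$ gives
\begin{equation}\label{eq:conv}
\sigma^*\le\sigma_\infty,\qquad E(\sigma)\le\Esp(\sigma_\infty^2/\sigma^2)\quad\text{for }\sigma\le\sigma_\infty<\infty.
\end{equation}

\emph{The minimizer for the sphere bound.}
Let $\sigma\in\mathcal J$ and $(k,w)\in\mathcal F_0$.
Dividing the inequality in \eqref{eq:F0} by $x^2/4$ gives $4k^2/d^2+w^2/\ssb^2\ge1$.
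If $w<\ssb$, it follows that
\[
I_\sigma(k,w)\ge\frac{d^2}{8\sigma^2}\left(1-\frac{w^2}{\ssb^2}\right)+\Esp\left(\frac{w^2}{\sigma^2}\right)>\Esp\left(\frac{\ssb^2}{\sigma^2}\right).
\]
Indeed, the derivative of the middle expression in $w^2$ is $\frac{\ssb^2-d^2/4}{2\sigma^2\ssb^2}-\frac1{2w^2}$, which is negative for $w<\ssb$.
If $w\ge\ssb$, then $I_\sigma(k,w)\ge\Esp(\ssb^2/\sigma^2)$, with equality only at $(0,\ssb)$.
So $(0,\ssb)$ is the unique minimizer of $I_\sigma$ on $\mathcal F_0$.
Together with \eqref{eq:conv} and Theorem \ref{thm:main}, this proves (a).

\emph{Excluding the minimizer.}
For $x<2s$ we have $s(1-x^2/(4s^2))^{-1/2}\ge\max\{x,s\}$.
Since $R$ is nonnegative and non-decreasing, this gives
\[
W(s)\ge\inf_{x\ge s}xe^{-R(x)},\qquad s\ge d.
\]
In case (b) we may therefore fix $s$ with $W=W(s)>\ssb$.
If $(0,\ssb)$ belonged to $\mathcal F$, dividing \eqref{eq:F} by $x^2/4$ would give
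\[
0\le\frac{4\theta^2(s^2-W^2)}{d^2}+\left(1-\frac{\theta W}{\ssb}\right)^2-(1-\theta)^2=-2\theta\left(\frac{W}{\ssb}-1\right)+O(\theta^2),
\]
which fails for small $\theta>0$.
So $\mathcal F$ is a closed subset of $\mathcal F_0$ that omits the unique minimizer, and $E_V>\Esb$ on $\mathcal J$.
Being closed, $\mathcal F$ also omits $(0,w)$ for all $w$ below some $\sigma_V>\ssb$.
Hence $E_V(\sigma)>0$ for $\sigma<\sigma_V$.

\subsection{The Example Lattices}\label{app:ex}
Let $m\ge3$, and take a Haar-random lattice in $\R^m$ of determinant $V_mm^{m/2}$.
Put $v(x)=(x/\sqrt m)^m$.
The count $N(x)$ has mean $v(x)$ by Siegel's formula \cite{Sie}, and variance at most an absolute constant times $v(x)$ by Rogers' formula \cite{Rog}.
Define $x_i$ by $v(x_i)=e^i$.
By the inequalities of Markov and Chebyshev, there is an absolute constant $i_0$ such that, with positive probability, $N(x_{-1})=0$ and $|N(x_i)-e^i|\le e^i/2$ for all integers $i\ge i_0$.
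Fix such a lattice $\Gamma_m$.
For an absolute constant $C$ it satisfies
\begin{equation}\label{eq:gamma}
N(x)\le Cv(x)\ \text{ for all }x,\qquad N(x)\ge v(x)/C\ \text{ if }v(x)\ge C.
\end{equation}
A centered ball has the largest Gaussian measure among sets of a given volume.
This gives the sphere lower bound \cite{Pol,TVZ},
\begin{equation}\label{eq:slb}
P_e(\Gamma_m)\ge\Pr(\sigma^2\chi^2_m>m).
\end{equation}
The same lower bound holds for any lattice that has $\Gamma_m$ as an orthogonal summand.

\emph{Sharpness in Corollary \ref{cor:opt}.}
By scaling we may take $r=\sqrt a$, so that $\mu=1/\sigma^2$.
Let $m=\lceil an\rceil$ and $\Lambda[n]=\Gamma_m\oplus n\mathbb Z^{n-m}$.
By \eqref{eq:gamma}, this sequence is regular with $d=r$ and $R(x)=a\log(x/r)$.
By \eqref{eq:slb}, $\sigma^*\le1$ and $E(\sigma)\le a\Esp(\mu)$ for $\mu>1$.
The half-space of a shortest vector gives $E(\sigma)\le d^2/(8\sigma^2)=a\mu/8$.
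These bounds match $aE_P(\mu)$ for $1<\mu\le2$ and for $\mu\ge4$, respectively.

\emph{The entries of Table \ref{tab}.}
Put $y=(2\pi/t)^{m/2}/\det\Gamma_m$.
Poisson summation and \eqref{eq:gamma} give $\max\{1,y\}\le\Theta_{\Gamma_m}(t)\le1+Cy$.
Hence $\frac1m\log\Theta_{\Gamma_m}(t)\to\frac12\bigl(\log\frac1{et}\bigr)_+$.

Let $n=2m$ and $\Lambda[n]=\Gamma_m\oplus10\,\Gamma_m$.
Then $\frac1m\log\Theta(t)\to\frac12\log\frac1{et}$ on the interval $(\frac1{100e},\frac1e)$.
By convexity, $D(t)/m\to1$ locally uniformly there.
With $r=C^{-1/m}\sqrt m$, the second summand has minimum distance at least $10r$, so $N(x)\le(x/r)^m$ for $x\le2r$.
Apply Theorem \ref{thm:sd} with $j=1$.
We have $\mu\to1/\sigma^2$, and the interval $[t/\mu,t]$ tends to $[\frac{1-\sigma^2}{4},\frac{1-\sigma^2}{4\sigma^2}]$.
For $\frac12\le\sigma^2\le0.985$ this lies inside $(\frac1{100e},\frac1e)$.
Thus $\Delta=o(n)$ and $E(\sigma)\ge\frac12\Esp(1/\sigma^2)$, with equality by \eqref{eq:slb}.

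Finally, along any regular subsequence, $d^2=\frac12$ and $R(x)\ge\frac12\log(x/d)$.
So $r_1^2\le\frac12$, and \eqref{eq:loss} with $a=\frac12$ gives $\ssb^2\le27/32$.

\end{document}
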